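# Learning deep concepts with feature feedback: one word per label suffices

Claude

*Autonomous unpublished manuscript*

## Abstract

An annotator who labels an example can cheaply add one word about why. We show that this is enough to learn, in polynomial time and on any sequence of examples, concept classes that are cryptographically hard to learn from labels. We study two models. In the first, the word is a random feature from a minimal sufficient reason for the label. Read-once formulas of any depth then become learnable, even if an adversary picks the reason and skews the draw by a constant factor. In the second, the word is vague: it comes from a topic attached to one latent step of the annotator's reasoning. If the topics are well conditioned, then all Boolean formulas and deterministic branching programs become learnable, although the learner knows neither the latent features nor the topics. Both results come from a Perceptron that predicts by solving a zero-sum game.

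## 1 INTRODUCTION

Most of the effort of labeling an example goes into understanding it. Once that is done, pointing at something that mattered costs very little. Poulis and Dasgupta [2017] asked what such *feature feedback* provably buys, and gave answers for two shallow models: probabilistic disjunctions of known topics, and linear separators. Here we ask whether the same tiny signal can teach a concept with many layers of hidden structure.

Consider an editor who files a story under "politics" if it covers an election, or if it mentions a bill together with either a vote or a veto, and so on, with conditions nested inside conditions. Her full reason for a decision may involve many words, and she highlights one of them. The learner is not told which condition the word served. It never sees two words of one reason together, and it may never see that story again. Counting highlights will identify the relevant words. But nested rules are cryptographically hard to learn from labels even when every word is known to be relevant.

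Or consider a birdwatcher who identifies a species by checking a series of parts and then says a single word, such as "streaked". Several parts might prompt this word, and it might also be idle chatter. Poulis and Dasgupta call such feedback *vague*, since it refers only indirectly to latent features. Their learner is handed the latent features, along with a procedure that maps words to them. We would like to manage without either.

**Contributions.** We show that one word per label removes the computational barrier in both situations.

In the first model, the target is a read-once formula with $s$ leaves and any depth. The annotator chooses any minimal sufficient reason for the label and highlights a random member of it. The members' probabilities may differ by a factor $\rho$, in a way that changes adversarially from one example to the next. We give an efficient algorithm that makes $s^{O(\log 2\rho)}$ mistakes in expectation, however many irrelevant features there are (Theorem 2). The read-once restriction cannot simply be dropped. With three occurrences per variable, even complete reasons leave the problem as hard as learning arbitrary formulas from labels (Theorem 1).

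In the second model, the target is *any* formula or deterministic branching program of size $s$ on $n$ variables. Each of its steps has an unknown topic, and positive examples come with one word from the topic of a random step. We give an efficient algorithm that makes $O(s^4\log n/(\beta\sigma)^4)$ mistakes in expectation (Theorem 4). Here $\beta$ is the least weight that the annotator puts on a step, and $\sigma$ measures how far the topics are from being linearly dependent.

Neither algorithm reconstructs the hidden structure. Each maintains a zero-sum game whose moves are words, and predicts with the sign of its value. After a mistake, the learner pairs a word with its own optimal strategy. We prove that the resulting pairs are linearly separable *in expectation*, with a margin that does not decay exponentially with depth.

Section 2 discusses earlier work. Section 3 treats highlighted features, beginning with the hardness result, and Section 4 treats vague feedback. All proofs are in the appendix.

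## 2 RELATED WORK

Highlighted words and rationales have long been used in practice [Raghavan et al., 2005, Zaidan et al., 2007]. After Poulis and Dasgupta [2017], the statistical benefit of explanations was studied further by Pukdee et al. [2023], among others.

The closest computational results concern *discriminative* feature feedback [Dasgupta et al., 2018, Dasgupta and Sabato, 2020, Sabato, 2023]. There the learner exhibits an earlier example, and the teacher names a feature that separates it from the current one. The bounds are polynomial in the number of components of a DNF-like cover of the domain, whereas a read-once formula can need exponentially many DNF terms. Bar Oz et al. [2025] characterize optimal mistake bounds for general teachers in that protocol, without an efficiency guarantee. Our annotator compares nothing and need not see the learner at all.

Deep concepts are known to be learnable from other kinds of access. Angluin et al. [1993] learn read-once formulas from membership and equivalence queries. Rivest and Sloan [1994] learn circuits when the teacher supplies labeled examples for each gate in turn. Dvir et al. [2012] learn decision trees and DNF from their restrictions. Complete chains of thought allow efficient learning of very general computations [Joshi et al., 2025], though mixing several thinkers can bring hardness back [Joshi et al., 2026]. We know of no earlier polynomial-time, distribution-free learner for formulas of unbounded depth that receives only one highlighted input, or one word of unknown meaning, per example.

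Our proofs use several classical tools. The potential argument is that of the Perceptron and its $p$-norm and group-norm variants [Novikoff, 1962, Grove et al., 2001, Kakade et al., 2012]. Solving a game so that an update is safe for every outcome is the idea behind approachability [Blackwell, 1956]. Section 3 draws on the combinatorics of read-once functions [Karchmer et al., 1993] and on heavy and light tree edges [Sleator and Tarjan, 1983]. Section 4 uses the flow and cut witnesses of span programs for connectivity [Karchmer and Wigderson, 1993, Belovs and Reichardt, 2012].

## 3 A MODEL OF HIGHLIGHTED REASONS

Let $f:\{0,1\}^n\to\{-1,+1\}$ be the target, with $+1$ meaning true. On each round an example $x$ arrives, the learner predicts, and the annotator supplies $y=f(x)$ together with the feedback. Examples may be chosen adaptively.

We bound the expected number of mistakes over an unlimited number of rounds. A bound $M$ also gives distribution-free learning. On i.i.d. examples, the predictor from a uniformly random one of the first $\lceil M/\epsilon\rceil$ rounds has expected error at most $\epsilon$.

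A *formula* is a tree of AND and OR gates, each with at least two children, whose leaves are literals. Its size $s$ is the number of leaves. Its depth $D$ is the largest number of gates on a root-to-leaf path. It is *read-once* if no variable occurs twice.

A *reason* for $x$ is an inclusion-minimal set $C$ of literals, all true at $x$, such that every input satisfying them has label $f(x)$. This notion depends only on the function $f$, and not on how it is written. Call a distribution on $C$ *$\rho$-balanced* if the probabilities of any two members of $C$ are within a factor $\rho\ge1$.

**Assumption 1.** *On each round, the annotator chooses a reason $C$ for $x$ and a $\rho$-balanced distribution $\mu$ on $C$. These may depend arbitrarily on $x$ and on the past. The learner is shown one literal drawn from $\mu$.*

From labels alone, read-once formulas are as hard to learn as arbitrary formulas [Kearns et al., 1987]. A polynomial-time learner for the latter would invert RSA [Kearns and Valiant, 1994]. Even a polynomial-time learner for CNF, or equivalently DNF, would give a subexponential-time attack on learning with errors [Vardi, 2026].

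We first identify situations in which feedback does not remove this hardness. Here "learnable" means in polynomial time, under every distribution, with any efficiently computable hypothesis.

**Theorem 1.** *(a) All formulas are learnable from labels alone if either of the following holds:*

- *Formulas with at most two occurrences per variable are learnable when each positive example comes with a complete reason.*
- *Formulas with at most three occurrences per variable are learnable when every example comes with a complete reason.*

*(b) Suppose read-once CNFs are learnable when only positive examples are highlighted, under Assumption 1 with $\rho=s$. Then all CNFs are learnable from labels alone.*

(Proved in Section B.1.) For read-once formulas with highlights on both labels, the picture is entirely different.

### 3.1 Learning a Formula from Highlights

The learner keeps a matrix $W$. Its rows are literals that have been offered in support of a positive label, and its columns are literals that have been offered in support of a negative one.

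On example $x$, two players each pick a literal that is true at $x$. The row player wants the selected entry of $W$ to be large, and the column player wants it to be small. The *value* of the game is $\max_u\min_v u^TWv$, where $u$ and $v$ range over distributions on the available rows and columns. The value and a pair of optimal strategies can be found by linear programming. Algorithm 1 gives the details, with $\mathbf 1_h$ denoting a coordinate vector.

> **Algorithm 1** Game Perceptron
>
> **Initialize:** $W=0$, and $H_{+1}=H_{-1}=\emptyset$
>
> **for** each example $x$ **do**
>
> 1. Let $I$ and $J$ be the sets of literals in $H_{+1}$ and $H_{-1}$, respectively, that are true at $x$.
> 2. If $I=\emptyset$, predict $-1$. Otherwise, if $J=\emptyset$, predict $+1$.
> 3. If both sets are nonempty, find optimal strategies $u,v$ for $W$ restricted to $I\times J$. Predict $+1$ if the value is positive and $-1$ if not.
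> 4. Receive label $y$ and highlight $h$.
> 5. On a mistake, add $h$ to $H_y$.
> 6. On a mistake in step 3, set $W\leftarrow W+\mathbf 1_hv^T$ if $y=+1$, and $W\leftarrow W-u\mathbf 1_h^T$ if $y=-1$.
>
> **end for**

**Rounding.** In both of our algorithms, the strategy used in the $m$th update is first rounded to a dyadic probability vector within $\ell_1$ distance $1/(4m)$. We do this by rounding all coordinates down and giving the deficit to one coordinate of the support. The number of bits needed is logarithmic in $m$ and the dimension, so every round takes polynomial time.

### 3.2 Theoretical Guarantees

Define
$$K=\min\left\{4\rho^2s^{11+4\log_2\rho},\ \ s^2(2\rho s)^{2D}\right\}.$$

**Theorem 2.** *Let $f$ be a read-once formula of size $s$ and depth $D$. Under Assumption 1, Algorithm 1 makes at most $2s+2K$ mistakes in expectation.*

(Proved in Section B.3.) The algorithm is not told $s$, $D$ or $\rho$. For constant $\rho$, the bound is polynomial in $s$ at every depth.

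Suppose we know only that each member of the reason has probability at least $1/\mathrm{poly}(s)$. The bound is then still quasi-polynomial, and it is polynomial at constant depth. In view of Theorem 1(b), this last guarantee depends on having highlights for both labels.

The main step is the following structural fact. A reason for a positive example consists of leaves, and a reason for a negative example consists of negated leaves, so we can regard both as sets of leaves.

**Lemma 3.** *There is a matrix $W^*$, indexed by pairs of leaves, with $\|W^*\|_F^2\le K$ and the following property. Let $C$ be a reason and let $\mu$ be a $\rho$-balanced distribution on it.*

- *If the label is $+1$, then $\sum_{j\in C}\mu_jW^*_{jk}\ge1$ for every leaf $k\notin C$.*
- *If the label is $-1$, then $\sum_{k\in C}\mu_kW^*_{jk}\le-1$ for every leaf $j\notin C$.*

(Proved in Section B.2.) Thus in one fixed game, the annotator's random highlight beats *every* opposing move on average. In particular, it beats whichever strategy the learner has computed. This is why a single highlight yields a useful update.

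## 4 LEARNING GENERAL FORMULAS WITH VAGUE FEEDBACK

We now drop the read-once restriction and let the feedback refer to latent features.

A *network* is a directed multigraph with distinct source and sink. Each edge $e$ carries a latent feature $z_e$, which is a conjunction of literals. The edge is *active* on $x$ if $z_e(x)$ is true. The label is $+1$ exactly when the active edges contain a directed path from source to sink. The network has size $s$ if it has at most $s$ edges and at most $s$ occurrences of literals.

Call a network *direction-free* if, on every negative example, the source and sink remain disconnected even when active edges can be traversed backwards. Two large families have this property.

- **Formulas.** Make each leaf an edge, and compose in series for AND and in parallel for OR. By induction, directed and undirected connectivity both equal the value of the formula.
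- **Deterministic branching programs.** These include decision trees and finite automata on inputs of length $n$. Following active edges takes each vertex to a unique terminal, and both ends of an active edge reach the same terminal. So the source is connected to the accepting terminal only if it leads there.

### 4.1 Words of Unknown Meaning

The annotator has a vocabulary of $V$ words. Each edge has a *topic* $\tau_e\in\mathbb R^V$, which is a distribution over words, possibly scaled down by a salience factor. There may also be background topics, which span a subspace $N$.

**Assumption 2.** *On each positive example, the annotator chooses a simple directed path $P$ of active edges from source to sink, a number $c\ge\beta$, and a vector $\xi\in N$, such that*
$$\mu=c\sum_{e\in P}\tau_e+\xi$$
*is a probability vector. The choices may depend arbitrarily on $x$ and on the past. The learner is shown one word drawn from $\mu$. Negative examples come with no feedback.*

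Here $\beta\in(0,1]$ is fixed. For instance, she might speak about a uniformly random step of her reasoning with probability at least $1/10$, and otherwise draw from any mixture of background topics. Then we can take $\beta=1/(10s)$. If $\tau_e$ is uniform over the literals of $z_e$, her word is a click on a raw feature that many parts may share.

If all topics were equal, the words would carry no information. We therefore require that, for some $\sigma>0$,
$$\Big\|\sum_e\phi_e\tau_e+\xi\Big\|_2\ge\sigma\|\phi\|_2\qquad\text{for all real vectors }\phi\text{ and all }\xi\in N.\tag{1}$$
Topics belong to edges, so (1) requires different occurrences of a variable to have different topics. It still permits every word to appear in every topic.

A stronger condition is that of *anchor words* [Arora et al., 2012]. This says that each edge $e$ has a word $w_e$ with $\tau_e(w_e)\ge\sigma$, on which all other topics vanish, including the background ones.

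The learner knows only $n$ and $V$. Algorithm 2 keeps a $(V+1)\times(V+1)$ matrix $\Theta_\ell$ for each of the $2n$ literals $\ell$, and one more for a symbol $\bot$ that is always false. Write $F(x)$ for the set of these indices that are false at $x$. For a distribution $u$ over words, write $\bar u=(1,u)$. Let $r$ be the least even integer with $r\ge\log_2(2n+1)$.

> **Algorithm 2** Game Perceptron with vague feedback
>
> **Initialize:** $\Theta_\ell=0$ for all $\ell$
>
> **for** each example $x$ **do**
>
> 1. Form $W(x)=\sum_{\ell\in F(x)}\|\Theta_\ell\|_F^{r-2}\,\Theta_\ell$.
> 2. Find optimal strategies $u,v$ for the game $\max_u\min_v\bar u^TW(x)\bar v$ over word distributions.
> 3. Predict $+1$ if the value is positive and $-1$ if not.
> 4. On a mistake with $y=+1$ and word $w$, add $\bar{\mathbf 1}_w\bar v^T$ to $\Theta_\ell$ for each $\ell\in F(x)$.
> 5. On a mistake with $y=-1$, subtract $\bar u\bar u^T$ from $\Theta_\ell$ for each $\ell\in F(x)$.
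>
> **end for**

Since $u\mapsto\bar u$ is affine, step 2 is an ordinary $V\times V$ matrix game. Step 5 has no word to work with, so it plays the row strategy against itself.

### 4.2 Mistake Bound

**Theorem 4.** *Let $f$ be computed by a network of size $s$, and let Assumption 2 hold. Suppose that either (a) the network is direction-free and (1) holds, or (b) there are anchor words. Then the expected number of mistakes of Algorithm 2 is*
$$O\!\left(\frac{s^4\log(2n)}{\beta^4\sigma^4}\right).$$

(Proved in Section C.2.) Part (a) covers all formulas and deterministic branching programs, and part (b) adds nondeterministic branching programs. Learning takes polynomial time whenever $V$, $1/\beta$ and $1/\sigma$ are polynomially bounded.

As a special case, take a read-once formula and let the words be literals, so that $\sigma=1$ and $\beta=1/s$. Then uniform highlights on positive examples alone give $O(s^8\log 2n)$ mistakes. Theorem 1(b) shows that uniformity here cannot be replaced by a mere inverse-polynomial lower bound on the probabilities.

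The proof expresses connectivity through a quadratic form that is affine in $x$. For a vertex $a$, let $\partial_a$ be the vector over edges for which $\partial_a\cdot\phi$ is the net flow of $\phi$ out of $a$. Put $\mathrm{val}(\phi)=\partial_{\rm source}\cdot\phi$. Let $\Pi$ be the orthogonal projection onto the span of the $\partial_a$ with $a$ neither source nor sink. Finally, let $\nu_e(x)$ count the false literals of $z_e$, and define
$$Q(x)=\Pi+\mathrm{diag}(\nu(x)).$$

**Lemma 5.** *(i) If $P$ is a simple directed path of active edges from source to sink, then its indicator vector satisfies $\mathrm{val}(\mathbf 1_P)=1$ and $Q(x)\mathbf 1_P=0$.*

*(ii) Suppose $f(x)=-1$. If the network is direction-free, or if $\phi\ge0$, then*
$$\mathrm{val}(\phi)\le\sqrt{2s\,\phi^TQ(x)\phi}.$$

(Proved in Section C.1.) By (i), the annotator pays no penalty $\phi^TQ(x)\phi'$ against any opponent $\phi'$. By (ii), a strategy that claims a path where none exists is penalized when played against itself.

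## Conclusion

Feature feedback can do much more than identify the relevant features. One random word per example makes formulas of unbounded depth efficiently learnable. This remains possible when the word refers to latent features that the learner never sees.

Our labels are noise-free, our predictors are games rather than formulas, and the exponents in our bounds are large. Each of these invites further work. We also leave open whether the dependence on $\rho$ in Theorem 2 can be made polynomial at all depths, and whether threshold gates can be handled.

## Appendix

## A A Perceptron bound for margins that hold in expectation

Fix an even integer $r\ge2$. For tuples of matrices $\Theta=(\Theta_\ell)$ and $Z=(Z_\ell)$, define
$$\|\Theta\|=\Big(\sum_\ell\|\Theta_\ell\|_F^r\Big)^{1/r},\qquad\langle\Theta,Z\rangle=\sum_\ell\mathrm{tr}(\Theta_\ell^TZ_\ell),\qquad\Theta^\sharp_\ell=\|\Theta_\ell\|_F^{r-2}\Theta_\ell.$$

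**Lemma 6.** *Let $\Theta$ start at $0$, and suppose that whether a round has an update is determined before the annotator's random draw. Fix a tuple $\Theta^*$ and a number $X$. Suppose the $m$th update adds to $\Theta$ a tuple $Z$ such that:*

1. *$\|Z\|\le X$, and some $Z'$ with $\|Z-Z'\|\le X/(2m)$ satisfies $\langle\Theta^\sharp,Z'\rangle\le0$.*
2. *Conditioned on everything before the draw, $\mathbb E\langle\Theta^*,Z\rangle\ge1$.*

*Then the expected number of updates is at most $rR^2X^2$, where $R=\sum_\ell\|\Theta^*_\ell\|_F$.*

*Proof.* Consider the $m$th update. Put $S(t)=\|\Theta+tZ\|^r$ and $\Phi(t)=S(t)^{2/r}$. Differentiating each summand of $S$ twice, and then applying Hölder's inequality, gives
$$S''\le r(r-1)\sum_\ell\|\Theta_\ell+tZ_\ell\|_F^{r-2}\|Z_\ell\|_F^2\le r(r-1)S^{1-2/r}\|Z\|^2.$$
If $S$ never vanishes, then concavity of the power $2/r$ yields
$$\Phi''\le(2/r)S^{2/r-1}S''\le2(r-1)X^2.$$
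If $S$ vanishes somewhere, then $\Theta$ is a multiple of $Z$. In that case $\Phi''=2\|Z\|^2$, and the same bound holds.

Next we bound $\Phi'(0)$, which is zero if $\Theta=0$. Otherwise it equals $2\|\Theta\|^{2-r}\langle\Theta^\sharp,Z\rangle$. This is a linear function of $Z$, and by Hölder's inequality its norm is at most $2\|\Theta\|\le2(m-1)X$. Writing $Z=Z'+(Z-Z')$ and using condition 1, we get $\Phi'(0)\le X^2$.

By Taylor's theorem, each update therefore increases $\|\Theta\|^2$ by at most $rX^2$.

Let $M$ count the updates in a fixed finite number of rounds, and let $\Theta$ be the state after those rounds. Condition 2 and Jensen's inequality give
$$\mathbb EM\le\mathbb E\langle\Theta^*,\Theta\rangle\le R\,\mathbb E\|\Theta\|\le RX\sqrt{r\,\mathbb EM}.$$
Hence $\mathbb EM\le rR^2X^2$. Monotone convergence extends this to unlimited rounds. □

## B Results for highlighted reasons

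### B.1 Proof of Theorem 1

*Proof.* Let $f$ be a formula of size at most $s_0$. Following Kearns et al. [1987], map $x$ to a vector $a$ that lists $s_0$ copies of the value of each literal. This map does not depend on $f$. Giving each leaf its own copy turns $f$ into a monotone read-once formula $f_1(a)$. In each case we show that valid feedback can be generated from the example and its label alone. A learner that uses feedback can then be run on labels only.

(a) Append the coordinates $b_i=1-a_i$, and define
$$f_2=f_1(a)\wedge\bigwedge_i(a_i\vee b_i),\qquad f_3=f_2\vee\bigvee_i(a_i\wedge b_i).$$
Each variable occurs at most twice in $f_2$ and at most three times in $f_3$. Both formulas agree with $f$ on mapped examples. Both are monotone, so positive reasons use only coordinates equal to 1, and negative reasons use only coordinates equal to 0.

At a mapped positive example, changing any single 1 to 0 falsifies both formulas. So the only reason consists of all coordinates equal to 1. At a mapped negative example, changing any single 0 to 1 satisfies $f_3$. So the only reason for $f_3$ consists of all coordinates equal to 0. Neither set requires knowledge of $f$.

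(b) If $f$ is a CNF, so is $f_1$. Append a coordinate that is always 1, and add a clause containing it and all unused coordinates. The clauses now partition the $s=2ns_0+1$ coordinates.

On a positive example, let $t_i\in[1,s]$ be the number of true variables in clause $i$. Let the annotator form a reason by choosing a uniformly random true variable from each clause. Let her then highlight the variable from clause $i$ with probability $t_i/\sum_jt_j$. This distribution is $s$-balanced. Overall, the highlight is uniform over the coordinates equal to 1, so it can be generated without knowing $f$. □

### B.2 Proof of Lemma 3

*Proof.* **Reasons are subtrees.** Let $C$ be a reason for a positive example. Make the literals of $C$ true and all leaves outside $C$ false. This is possible because the formula is read-once, and the formula remains true.

Descend from the root, keeping all children of each AND gate and one true child of each OR gate. This gives a subtree $T$ whose leaves lie in $C$ and force a positive label. By minimality, its leaves are exactly $C$. The same holds for negative reasons, with AND and OR exchanged and the leaves negated.

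For distinct leaves $j,k$, let $g(j,k)$ be their lowest common ancestor. We build two matrices, one for each term of $K$. In both, the diagonal is zero, and entry $(j,k)$ is positive if $g(j,k)$ is an OR gate and negative if it is an AND gate. Exchanging AND and OR will transpose and negate each matrix, so it suffices to treat the label $+1$.

Fix $C$, $T$, $\mu$ and a leaf $k\notin C$. Note that $\mu_{\max}\le\rho\mu_{\min}$ and $\mu_{\min}\ge1/(\rho s)$. Let $g_0,\dots,g_t$ be the ancestors of $k$ that lie in $T$, starting at the root. Then:

- $g_t$ is an OR gate, because one of its children is missing from $T$.
- Every $j\in C$ below $g_t$ has $g(j,k)=g_t$, and there is at least one such $j$.
- Every other $j\in C$ has $g(j,k)=g_i$ for some $i<t$. This $g_i$ has two children in $T$, so it is an AND gate.

**The bound in terms of depth.** Put $\lambda=2\rho s$. Give entry $(j,k)$ magnitude $\lambda^{d+1}$, where $d$ is the distance of $g(j,k)$ from the root. In the sum over $j\in C$, the positive terms contribute at least $\mu_{\min}\lambda^{t+1}\ge2\lambda^t$. The negative terms have total magnitude at most $\lambda^t$. So the sum is at least 1. The squared Frobenius norm is at most $s^2\lambda^{2D}$.

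**The bound that is independent of depth.** Put $q=2+\log_2\rho$, so that $2^{1-q}=1/(2\rho)$. Write $|g|$ for the number of leaves below node $g$, with $|g|=1$ for a leaf.

At each gate $g$, call one largest child $h$ *heavy* and the others *light*. Give each light child $c$ the share $\pi(c)=(|c|/|g|)^q$. Give the remainder to $h$, so that the shares sum to 1. A light child has $|c|\le|g|/2$, and hence $\pi(c)\le2^{1-q}|c|/|g|$. Summing over the light children,
$$1-\pi(h)\le\frac1{2\rho}\cdot\frac{|g|-|h|}{|g|}.\tag{2}$$
In particular $\pi(h)\ge|h|/|g|$. Thus every child $c$, heavy or light, has $\pi(c)\ge(|c|/|g|)^q$.

For a leaf $j$ below $g$, follow the path from $g$ down to $j$. Let $a_g(j)$ be the product of the shares of the children entered from AND gates. Let $b_g(j)$ be the corresponding product for OR gates. The product of all shares on the path is at least $|g|^{-q}$, by telescoping. So both $a_g(j)$ and $b_g(j)$ lie in $[|g|^{-q},1]$. With the sign convention above, define
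$$U_{jk}=\pm\,|g|^{-q}\,a_g(j)\,b_g(k),\qquad g=g(j,k).$$

For every node $g$ of $T$,
$$\sum_{j\in C\text{ below }g}a_g(j)=1.\tag{3}$$
This follows by induction from the leaves. An OR gate inherits the sum from its one child in $T$, and an AND gate takes a convex combination of its children's sums.

Write $\omega_i=|g_i|^{-q}$ and $b=b_{g_t}(k)$. By (3), the leaves below $g_t$ contribute at least $\mu_{\min}\,\omega_t\,b$ to $\sum_j\mu_jU_{jk}$.

Now take an AND gate $g_i$ with $i<t$. Applying (3) to its children other than $g_{i+1}$ shows that the values $a_{g_i}(j)$, over those $j\in C$ with $g(j,k)=g_i$, sum to $1-\pi(g_{i+1})$. Also $b_{g_i}(k)\le b$. Therefore
$$\sum_{j\in C}\mu_jU_{jk}\ \ge\ \mu_{\min}\,b\left(\omega_t-\rho\sum_{i<t}\omega_i\big(1-\pi(g_{i+1})\big)\right).\tag{4}$$

We claim that for every $i<t$,
$$\omega_i\big(1-\pi(g_{i+1})\big)\le\frac{\omega_{i+1}-\omega_i}{2\rho}.\tag{5}$$
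If $g_{i+1}$ is light, then $\omega_{i+1}\ge2^q\omega_i=4\rho\,\omega_i$. So the right side of (5) is at least $\omega_i$. If $g_{i+1}$ is heavy, then (5) follows from (2) together with
$$\frac{|g_i|-|g_{i+1}|}{|g_i|}\le\frac{|g_i|}{|g_{i+1}|}-1\le\frac{\omega_{i+1}}{\omega_i}-1.$$

Summing (5) over $i<t$ shows that the parenthesis in (4) is at least $\omega_t/2$. Since $b$ and $\omega_t$ are both at least $s^{-q}$,
$$\sum_{j\in C}\mu_jU_{jk}\ge\gamma:=\frac1{2\rho s^{2q+1}}.$$

Finally, there are fewer than $s$ gates, and gate $g$ accounts for at most $|g|^2$ entries of magnitude at most $|g|^{-q}$. Hence $\|U\|_F^2\le s$. The matrix $U/\gamma$ has the required margin, and its squared norm is at most $4\rho^2s^{4q+3}=4\rho^2s^{11+4\log_2\rho}$.

Take $W^*$ to be whichever of the two matrices has the smaller norm. □

### B.3 Proof of Theorem 2

*Proof.* The set $H_{+1}$ contains only leaves, and $H_{-1}$ contains only negated leaves. A highlight is true at $x$, so each mistake in step 2 adds a new element to one of these sets. There are thus at most $2s$ such mistakes.

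Every other mistake causes an update. We apply Lemma 6 to the single matrix $W$, with $r=2$, $X=1$ and $\Theta^*=W^*$. Here column $k$ of $W^*$ is identified with the negation of leaf $k$. Let $Z$ be the actual update and $Z'$ the update before rounding. Then $\|Z\|_F\le1$ and $\|Z-Z'\|_F\le1/(4m)$.

Suppose $y=+1$, so that the value of the game was at most 0. If $h\in I$, then optimality of $v$ gives $\mathbf 1_h^TWv\le0$. If $h\notin I$, then $h$ was not in $H_{+1}$, and its row of $W$ is still zero. In both cases $\langle W,Z'\rangle\le0$, which is condition 1.

The rounded strategy $\tilde v$ does not depend on the highlight. It is supported on columns whose leaves are false at $x$, and such leaves lie outside $C$. Lemma 3 gives $\mathbb E\langle W^*,Z\rangle=\mu^TW^*\tilde v\ge1$, which is condition 2.

Suppose instead that $y=-1$, so that the value was positive. Then $u^TW\mathbf 1_h$ is positive if $h\in J$ and zero otherwise, so $\langle W,Z'\rangle\le0$. The rounded strategy $\tilde u$ is supported on true leaves, which lie outside $C$. Hence $\mathbb E\langle W^*,Z\rangle=-\tilde u^TW^*\mu\ge1$.

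By Lemma 6, the expected number of updates is at most $2\|W^*\|_F^2\le2K$. □

## C Results for vague feedback

### C.1 Proof of Lemma 5

*Proof.* (i) The path carries one unit of flow out of the source, so $\mathrm{val}(\mathbf 1_P)=1$. It conserves flow at every vertex other than the source and sink, so $\Pi\mathbf 1_P=0$. Its edges are active, so $\nu_e(x)=0$ on $P$.

(ii) Let $A$ be the set of vertices reachable from the source along active edges. In the direction-free case, allow edges to be traversed both ways. In the case $\phi\ge0$, allow only forward steps. Either way, the sink is not in $A$. Put
$$\kappa=\sum_{a\in A}\partial_a,\qquad\kappa'=\sum_{a\in A\setminus\{\text{source}\}}\partial_a.$$
Both vectors have entries in $\{-1,0,1\}$, and $\mathrm{val}(\phi)=\kappa\cdot\phi-\kappa'\cdot\phi$.

Since $\kappa'$ lies in the range of $\Pi$, we have $|\kappa'\cdot\phi|\le\sqrt s\,\|\Pi\phi\|_2$.

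An active edge has $\kappa_e=0$ in the first case and $\kappa_e\le0$ in the second. So $\kappa_e\phi_e\le0$ in both, and
$$\kappa\cdot\phi\le\sum_{e\text{ inactive}}|\phi_e|\le\sqrt s\,\Big(\sum_e\nu_e(x)\phi_e^2\Big)^{1/2}.$$
Adding the two bounds and applying the Cauchy–Schwarz inequality gives the claim. □

### C.2 Proof of Theorem 4

*Proof.* **A decoder.** Put $\Lambda=1/(\beta\sigma)$. Topics have norm at most 1, so $\sigma\le1$ and $\Lambda\ge1$. We first find a linear map $B$, from vectors over words to vectors over edges, with
$$B\tau_e=\mathbf 1_e/\beta,\qquad B\xi=0\ \text{ for }\xi\in N,\qquad\|B\|_{\rm op}\le\Lambda.$$

In case (a), condition (1) shows that the first two rules define a map of norm at most $\Lambda$ on the span of the topics and $N$. Extend it by zero on the orthogonal complement. In case (b), set $(Bu)_e=u(w_e)/(\beta\,\tau_e(w_e))$. Then, in addition, $Bu\ge0$ for every distribution $u$. The map $B$ is used only in the analysis.

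**A winning game.** For word distributions $u,v$, define
$$G(x;u,v)=3\,\mathrm{val}(Bu)-2-6s\,(Bu)^TQ(x)(Bv).$$

On a positive example, Assumption 2 gives $B\mu=(c/\beta)\mathbf 1_P$. By Lemma 5(i),
$$G(x;\mu,v)=3c/\beta-2\ge1\qquad\text{for every }v.\tag{6}$$

On a negative example, put $\phi=Bu$ and $\eta=\sqrt{2s\,\phi^TQ(x)\phi}$. Lemma 5(ii) applies in both cases (a) and (b), and gives
$$G(x;u,u)\le3\eta-2-3\eta^2\le-1\qquad\text{for every }u.\tag{7}$$

**Its representation.** Let $B_e$ be row $e$ of $B$, written as a column vector. For $\bot$ and for each literal $\ell$, define
$$\Theta^*_\bot=\begin{pmatrix}-2&0\\ 3B^T\partial_{\rm source}&-6sB^T\Pi B\end{pmatrix},\qquad
\Theta^*_\ell=\begin{pmatrix}0&0\\0&-6s\sum_{e:\,\ell\in z_e}B_eB_e^T\end{pmatrix}.$$
Then $G(x;u,v)=\sum_{\ell\in F(x)}\bar u^T\Theta^*_\ell\bar v$.

We have $\|\partial_{\rm source}\|_2\le\sqrt s$, $\|\Pi\|_F\le\sqrt s$ and $\|B_e\|_2\le\Lambda$. There are at most $s$ occurrences of literals. Hence
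$$R=\sum_\ell\|\Theta^*_\ell\|_F\le2+3\sqrt s\,\Lambda+6s^{3/2}\Lambda^2+6s^2\Lambda^2\le17s^2\Lambda^2.$$

**Counting mistakes.** Every mistake causes an update. We verify the conditions of Lemma 6 with $X=4$, again writing $Z$ for the actual update and $Z'$ for the update before rounding.

Any distribution $u$ has $\|\bar u\|_2\le\sqrt2$. So each matrix in $Z$ has Frobenius norm at most 2, and rounding changes it by at most $2\sqrt2/(4m)\le1/m$. Since $(2n+1)^{1/r}\le2$, we get $\|Z\|\le4$ and $\|Z-Z'\|\le2/m$.

On a mistake with $y=+1$, the value of the game was at most 0. Optimality of $v$ gives
$$\langle\Theta^\sharp,Z'\rangle=\bar{\mathbf 1}_w^TW(x)\bar v\le0$$
for every word $w$. Also $\mathbb E\,\bar{\mathbf 1}_w=\bar\mu$, and the rounded strategy $\tilde v$ does not depend on $w$. So $\mathbb E\langle\Theta^*,Z\rangle=G(x;\mu,\tilde v)\ge1$, by (6).

On a mistake with $y=-1$, the value was positive. Thus $u$ earns a positive payoff against every column strategy, including $u$ itself, and
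$$\langle\Theta^\sharp,Z'\rangle=-\bar u^TW(x)\bar u<0.$$
For the rounded strategy $\tilde u$, (7) gives $\langle\Theta^*,Z\rangle=-G(x;\tilde u,\tilde u)\ge1$.

Lemma 6 now bounds the expected number of mistakes by
$$16\,r\,(17s^2\Lambda^2)^2=O\!\left(\frac{s^4\log(2n)}{\beta^4\sigma^4}\right).\qquad\square$$
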